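# Minimax Regret for Sequentially Convex Optimization: Gradient Feedback and the Value of Observing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online minimization of a sequentially convex function of $n$ variables. For this class, Huh and Rusmevichientong (2014) bounded the $T$-season regret by a multiple of $(1+MK)^{n-1}\sqrt T$, where $M$ measures the coupling between stages and $K$ is the range of each decision. We determine how the best possible regret grows with $n$. Under their gradient feedback, the optimal base of the exponential is exactly $1+M\min\{K/2,1\}$, for all $M$ and $K$. If the manager also observes a noisy total cost, exponential growth disappears. We give an algorithm whose regret grows as $(n(1+MK))^{O(\sqrt n)}\sqrt T$, and we prove that an exponent of order $\sqrt n$ is necessary. Neither upper bound requires curvature or smoothness, and neither contains a logarithm of $T$.

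## 1 Introduction

In many multi-period planning models, the problem faced in one period is convex only if certain other periods are managed optimally. A manager who learns all the decisions from data therefore works with biased gradients. An error at one stage distorts the gradient at the next, and the distortions can compound.

Huh and Rusmevichientong (2014) formalized this structure as *sequential convexity* and verified it for inventory control, capacity allocation and lifetime buy problems. Their main result (their Theorem 3.1) is that projected stochastic gradient descent has expected cumulative regret

$$R_T\le 2nMBK(1+MK)^{n-1}\sqrt T, \tag{1}$$

where $B$ bounds the gradient estimates. In their applications $K$ typically grows linearly with $n$, so the coefficient of $\sqrt T$ is $n^{\Theta(n)}$.

Later work obtains polynomial dependence on $n$ from additional structure. Chen, Hu and Zhao (2024), the closest work, combine a similar coupling condition with a Kurdyka–Łojasiewicz condition at every stage. Gong and Simchi-Levi (2024) and Han et al. (2026) exploit the dynamics of the lost-sales inventory model, and the latter obtain nearly optimal regret for it. For the general class we know of no improvement on (1), and of no lower bound explaining its growth in $n$.

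Let $\mu=M\min\{K/2,1\}$. The table shows our bounds on $R_T/\sqrt T$, omitting factors that are polynomial in the parameters.

| Feedback | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Gradients | $(1+MK)^n$ | $(1+\mu)^n$ | $(1+\mu)^n$ |
| Gradients and costs | $(1+MK)^n$ | $(n(1+MK))^{O(\sqrt n)}$ | $(\mu\sqrt n)^{\Omega(\sqrt n)}$ |

The first row uses the same feedback as (1). When $K$ is proportional to $n$, it reduces $n^{\Theta(n)}$ to $(1+M)^n$, which is optimal. The second row shows that one more noisy number per season reduces the coefficient to $n^{\Theta(\sqrt n)}$ for fixed $M$. It also shows that a polynomial bound cannot follow from sequential convexity alone. Unlike the algorithm behind (1), ours take $M$ as an input.

Section 2 sets up the model. Sections 3 and 4 give the two algorithms and discuss the earlier techniques on which they draw. Section 5 proves the lower bounds, and Section 6 lists the remaining gaps. The supporting lemmas are proved in the appendices.

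## 2 Preliminaries: Sequential Convexity and the Feedback Model

Let $n\ge2$, and let $\mathcal K_1,\dots,\mathcal K_n$ be compact intervals of length at most $K$. Write $z_{<i}=(z_1,\dots,z_{i-1})$. Let $f$ be continuous on $\prod_i\mathcal K_i$, with minimizer $z^*$.

**Definition 2.1** (Sequential Convexity; Huh and Rusmevichientong 2014). The function $f$ is sequentially convex with constant $M\ge1$ if the following hold.

(a) $f(z)=\sum_{i=1}^n f_i(z_i\mid z_{<i})$.

(b) Each $\phi_i=f_i(\cdot\mid z^*_{<i})$ is convex and is minimized at $z_i^*$. We write $\delta_i(x)=\phi_i(x)-\phi_i(z_i^*)$.

(c) For all $k<i$ and all $z$ with $z_{<k}=z^*_{<k}$, replacing $z_k$ by $z_k^*$ changes each of $f_i(z_i\mid z_{<i})$ and $f_i'(z_i\mid z_{<i})$ by at most $M\delta_k(z_k)$.

Here $f_i'$ is the derivative in $z_i$, in the sense that $f_i(\cdot\mid z_{<i})$ is its indefinite integral, and $\phi_i'=f_i'(\cdot\mid z^*_{<i})$ is a subgradient of $\phi_i$.

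In season $t$ the manager plays $Z^t$ and receives feedback whose law, given the past, depends only on $Z^t$. The regret is $R_T=\sum_{t\le T}\mathbb E[f(Z^t)-f(z^*)]$. We consider two kinds of feedback.

- *Gradient feedback* is a vector $G^t$ with $\mathbb E[G_i^t\mid Z^t]=f_i'(Z_i^t\mid Z^t_{<i})$ and $|G_i^t|\le B$ almost surely. The proof of (1) uses the same conditions.
- A *cost observation* is a number $Y^t$ with $|Y^t|\le V$ and $\mathbb E[Y^t\mid Z^t]=f(Z^t)+c_0$. The constant $c_0$ may be unknown.

**Normalization.** Map each $\mathcal K_i$ affinely onto $[0,1]$, and divide costs by $BK$. Then $|G_i^t|\le1$ and $0\le\delta_i\le1$. Condition (c) holds with constant $M$ for values and $MK$ for derivatives. Conversely, every such instance on $[0,1]^n$ rescales to an instance on $[0,K]^n$. The theorems are stated in the original units, while all algorithms, lemmas and proofs use normalized units. Put

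$$\kappa=MK,\qquad \mu=\min\{\kappa/2,M\},\qquad \rho=1+\mu,\qquad S_i(z)=\sum_{k\le i}\delta_k(z_k).$$

Replacing $z_1,z_2,\dots,z_{i-1}$ in turn by their optimal values gives

$$|f_i(z_i\mid z_{<i})-\phi_i(z_i)|\le MS_{i-1}(z),\qquad |f_i'(z_i\mid z_{<i})-\phi_i'(z_i)|\le\kappa S_{i-1}(z). \tag{2}$$

Consequently,

$$0\le f(z)-f(z^*)\le\sum_{i=1}^n(1+M(n-i))\delta_i(z_i)\le nMS_n(z). \tag{3}$$

We write $\xi_i^t=G_i^t-f_i'(Z_i^t\mid Z^t_{<i})$ for the gradient noise and $P_W$ for projection onto $W$. We use three standard facts.

**(F1)** (Zinkevich 2003.) Let $W$ be a closed interval of length at most $D$, let $x^1\in W$, and let $|g^s|\le\Gamma$. If $x^{s+1}=P_W(x^s-Dg^s/(\Gamma\sqrt m))$, then $\sum_{s\le m}g^s(x^s-y)\le D\Gamma\sqrt m$ for all $y\in W$.

**(F2)** (The Hoeffding–Azuma and Ville inequalities.) Let $\zeta_s$ be martingale differences, each confined, given the past, to an interval of length $2v$. For $y,\lambda>0$ and $p\in(0,1)$,

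$$\Pr\Big(\Big|\sum_{s\le m}\zeta_s\Big|>vy\sqrt m\Big)\le2e^{-y^2/2},\qquad \Pr\Big(\exists t:\sum_{s\le t}\zeta_s>\frac{\ln(1/p)}\lambda+\frac{\lambda v^2t}2\Big)\le p.$$

**(F3)** (See Lattimore and Szepesvári 2020, Chapters 14–15.) The Kullback–Leibler divergence between the laws of an algorithm's history in two environments is the sum of the one-season divergences, averaged under the first law. The two expectations of a $[0,1]$-valued statistic differ by at most $\sqrt{\mathrm{KL}/2}$. For $\pm1$ variables with means $\alpha,\beta\in[-\frac12,\frac12]$, the divergence is at most $(\alpha-\beta)^2/(1-\beta^2)\le\frac43(\alpha-\beta)^2$.

## 3 The Optimal Growth Rate under Gradient Feedback

Gradient descent can stop wherever the bias cancels the true slope. Error floors of this kind are familiar in biased stochastic optimization (Ajalloeian and Stich 2020). Here the floor at stage $i$ is $\kappa S_{i-1}$, which leads to (1).

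We lower it in two ways. First, we integrate gradients to compare distant points, so that both inequalities in (2) limit the error. Second, we hedge among the plausible minimizers, which halves the error. The hedging rule is an explicit form of Helly's theorem on the line.

### 3.1 Algorithm and Main Result

Given points $x_1,\dots,x_q$, numbers $\hat F_1,\dots,\hat F_q$ and a tolerance $b>0$, let $\mathcal J=\{j:\hat F_j\le\min_k\hat F_k+2b\}$. Define the *hedged point*

$$\hat x=\min_{j\in\mathcal J}\max_{k\in\mathcal J}y_{jk},\qquad y_{jk}=x_j+\Big(\frac12-\frac{\hat F_k-\hat F_j}{4b}\Big)(x_k-x_j). \tag{4}$$

For $j,k\in\mathcal J$, the point $y_{jk}=y_{kj}$ lies between $x_j$ and $x_k$. Thus $\hat x$ always lies in the convex hull of the $x_j$.

---

**Hedged Coordinate Search**

**Input:** $q=\lceil n\max\{2,K\}\rceil$ and $\ell=\sqrt{2(n+3)\ln q}$.

**Initialization:** Choose any $\hat z\in[0,1]^n$. Set $v_j=(j-\frac12)/q$ for $j=1,\dots,q$.

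**Description:** Run phases with $m=1,2,4,\dots$. In each phase set

$$\eta=\ell/\sqrt m,\qquad\sigma_0=0,\qquad\sigma_i=(\rho+\mu/n)\sigma_{i-1}+3\eta.$$

For $i=1,\dots,n$, hold all other coordinates at $\hat z$ and do the following.

1. Let $\lambda=\min\{\kappa\sigma_{i-1},2\}$. For each $j$, start at $v_j$ and play $m$ seasons with the update
$$x\leftarrow P_{[0,1]}\Big(x-\frac{G_i+\lambda\operatorname{sgn}(x-v_j)}{3\sqrt m}\Big).$$
Let $x_j$ be the average of the $m$ points played.
2. For each $j$, play $m$ independent uniform points between $x_1$ and $x_j$. Let $\hat F_j$ be $x_j-x_1$ times the average observed $G_i$.
3. Replace $\hat z_i$ by the hedged point (4) with $b=\mu\sigma_{i-1}+\eta$.

**Output:** The sequence of points played.

---

**Theorem 3.1** (Regret under Gradient Feedback). *For every sequentially convex $f$ and every $T\ge1$, Hedged Coordinate Search satisfies*

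$$R_T\le50\,q^5\,MBK\,\big(1+M\min\{K/2,1\}\big)^{n-2}\sqrt T.$$

**Dependence on Problem Parameters:** Theorem 5.1 matches this bound up to a factor $800q^5$, which is polynomial in $n$ and $K$ and independent of $M$. Whenever $MK\ge1$, the base in (1) is at least $4/3$ times ours. Moreover, our base stops growing at $K=2$. The prefactor is not optimized, so (1) can still be smaller when $n$ or $MK$ is small.

### 3.2 Proof of Theorem 3.1

The first lemma controls the hedging step. Its proof is in Appendix A.1.

**Lemma 3.1** (Hedging Halves the Error). *If $\phi$ is convex and $|(\hat F_k-\hat F_j)-(\phi(x_k)-\phi(x_j))|\le2b$ for all $j,k$, then $\phi(\hat x)\le\min_j\phi(x_j)+b$.*

Fix a phase, and write $S_i=S_i(\hat z)$ for the point $\hat z$ that it produces. While coordinate $i$ is processed, the function $F=f_i(\cdot\mid\hat z_{<i})$ is fixed. For each pair $(i,j)$ there are two noise terms:

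- the average $m^{-1}\sum_s\xi_i^s(x^s-z_i^*)$ over the $j$th run of Step 1;
- the error $\hat F_j-(F(x_j)-F(x_1))$ in Step 2.

Let $X\ge1$ be the smallest number such that all $2nq$ terms are at most $\eta X$ in absolute value. Let $w_i$ be the largest average of $\delta_i$ over one of the $q$ runs of Step 1. By convexity, $\delta_i\le w_i$ at every point played in Step 2 and at the new $\hat z_i$. The next lemma is proved in Appendix A.2.

**Lemma 3.2** (Error Added by One Coordinate). *Let $\bar S_i=\max\{S_i,\sigma_i\}$. Then $w_i\le2\kappa\bar S_{i-1}+2\eta X$ for all $i$. If $X=1$, then $S_i\le\sigma_i$ for all $i$.*

We will use $q\ge2n\ge4$, $n\kappa\le q\mu$ and $3\le\ell\le q$. Since $\rho+\mu/n\le(1+1/n)\rho$, on the event $X=1$ we have $\bar S_i=\sigma_i\le9n\eta\rho^{i-1}$. On every sample path, Lemma 3.2 gives

$$\bar S_i\le(1+2\kappa)\bar S_{i-1}+3\eta X\le q\rho\,\bar S_{i-1}+3\eta X,$$

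so $\bar S_i\le3n\eta X(q\rho)^{i-1}$.

By (F2), $\Pr(X>y)\le4nqe^{-\ell^2y^2/2}$ for $y\ge1$. Integrating this bound gives

$$\mathbb E[X\mathbf 1\{X>1\}]\le8nqe^{-\ell^2/2}\le q^{-n}.$$

It follows that $\mathbb E\bar S_i\le12n\eta\rho^{i-1}$, and hence

$$\mathbb Ew_i\le24n\kappa\eta\rho^{i-2}+4\eta\le25q\eta\rho^{i-1}.$$

The phase consists of $2nq$ runs of $m$ seasons. In each run, the average of $\delta_i$ is at most the $w_i$ of the current phase or, if coordinate $i$ has not yet been reached, the $w_i$ of the preceding phase. Its expectation is therefore at most $25\sqrt2\,q\eta\rho^{i-1}\le36q\eta\rho^{i-1}$. In the first phase this bound holds because $\delta_i\le1$.

Since $\rho\le2M$, we have $\sum_i(1+M(n-i))\rho^{i-1}\le n^2M\rho^{n-2}$. By (3), the expected regret of the phase is at most $72n^3q^2\ell M\rho^{n-2}\sqrt m$.

If season $T$ lies in a phase with $m\ge2$, then $T\ge nqm$. Summing the geometric series over phases gives

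$$R_T\le250\,n^{5/2}q^{3/2}\ell M\rho^{n-2}\sqrt T\le50q^5M\rho^{n-2}\sqrt T.$$

Otherwise $T\le2nq$, and the same bound follows from $R_T\le n^2MT$. Multiplying by $BK$ completes the proof. ∎

## 4 Subexponential Regret with Cost Observations

A manager usually sees what a season has cost, at least up to a term unaffected by her decisions. In the lost-sales model, for example, holding cost minus the penalty rate times sales is observable. It differs from the true cost by the penalty rate times total demand. This is the pseudo-cost used by Agrawal and Jia (2022), and it is why we allow an unknown $c_0$.

Our algorithm has two parts. The first is a randomized search that uses only gradients and has low regret with subexponentially small probability. The second uses costs to allocate seasons among independent copies of that search.

The search is based on the following observation. Suppose no coordinate has a true slope in some wide band of magnitudes. Then the first coordinate whose slope exceeds the band receives its bias from coordinates whose slopes lie below it, so its gradient has the correct sign. We randomize to create such empty bands at regularly spaced scales.

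The random placement of the bands adapts the shifting technique of Hochbaum and Maass (1985) and Baker (1994). Running several algorithms under a master is standard in bandit model selection (Agarwal et al. 2017), and Cutkosky et al. (2020) do so with confidence bounds.

### 4.1 Algorithm and Main Result

Let $Q=\lceil32n(1+\kappa)\rceil$, $h=1/Q$ and $L=\lceil\sqrt n\rceil$. Define overlapping *windows*

$$W_j=[(j-\tfrac32)h,(j+\tfrac12)h]\cap[0,1],\qquad j=1,\dots,Q.$$

A *block* of length $m$ on the box $\prod_iW_{j_i}$ starts anywhere in the box and plays $m$ seasons with

$$Z_i^{s+1}=P_{W_{j_i}}\big(Z_i^s-2hG_i^s/\sqrt m\big)\quad\text{for all }i.$$

Let $H_i=\sum_{s\le m}G_i^s$. At threshold $\theta$, coordinate $i$ *signals left* if $H_i>m\theta$ and $j_i>1$. It *signals right* if $H_i<-m\theta$ and $j_i<Q$.

---

**Shifted Window Search**

**Input:** A horizon $\tau$.

**Initialization:** Draw a shift $u$ uniformly from $\{1,\dots,L\}$, and draw independent uniform priorities $\pi_{ij}\in[0,1]$. Set $I_i=\{1,\dots,Q\}$ for each $i$. For $r\ge1$, let

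$$\theta_r=Q^{u+(r-1)L}/\sqrt\tau,\qquad m_r=\lceil576(r+1)Q/\theta_r^2\rceil.$$

Let $\bar r$ be the number of $r\ge1$ with $\theta_r\le1$, and let $m_0=\tau$.

**Description:**

1. For each $i$, let $j_i$ minimize $\pi_{ij}$ over $j\in I_i$. These indices define the current box.
2. For $r=\bar r,\bar r-1,\dots,1$, run a block of length $m_r$ with threshold $\theta_r$. We call $r$ its *rank*. As soon as a block produces a signal, take the smallest signaling coordinate $i$. Keep only the indices of $I_i$ strictly on the signaled side of $j_i$, and return to Step 1.
3. If none of these blocks produces a signal, run one block of length $m_0$ (rank $0$) and stop.

If some $I_i$ becomes empty, play any fixed point for $\tau$ seasons and stop.

**Output:** The first $\tau$ points played.

---

For the master algorithm, set

$$p=\tfrac14Q^{-2\sqrt n},\qquad C=\tfrac18MQ^{L+4},\qquad A=C+V\sqrt{\ln(1/p)}.$$

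---

**Cost-Guided Search**

**Input:** A horizon $T$.

**Initialization:** Create $N=\lceil\sqrt{T/p}\rceil$ independent copies. Copy $j$ runs Shifted Window Search with horizon $\tau_j=\lceil pTe^{-pj}\rceil$ for $\tau_j$ seasons. It then repeats those $\tau_j$ points cyclically.

**Description:** Suppose copy $j$ has been used $t_j$ times, with observed costs $Y_{j,1},\dots,Y_{j,t_j}$. Its index is

$$\frac1{t_j}\Big(\sum_{s\le t_j}Y_{j,s}-A\sqrt{\tau_j}\Big),$$

or $-\infty$ if $t_j=0$. In each season, advance a copy of smallest index by one step.

**Output:** The $T$ points played.

---

**Theorem 4.1** (Regret with Cost Observations). *For every sequentially convex $f$ and every $T\ge1$, Cost-Guided Search satisfies*

$$R_T\le2(MBK+V)\,\lceil32n(1+MK)\rceil^{2\sqrt n+5}\sqrt T.$$

If $T$ is unknown, restarting with horizons $1,2,4,\dots$ multiplies this bound by less than four.

### 4.2 Proof of Theorem 4.1

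Fix a *home* index $j_i^*$ with $z_i^*\in[(j_i^*-1)h,j_i^*h]$. Let $y_i(j)$ be the point of $W_j$ closest to $z_i^*$. Define the *slope* of a window by

$$a_i(j)=\begin{cases}0&\text{if }z_i^*\in W_j,\\ |\phi_i'(y_i(j))|&\text{otherwise.}\end{cases}$$

Convexity gives

$$\delta_i(y_i(j))\le a_i(j)\le1,\qquad\phi_i'(x)(x-y_i(j))\ge0\quad\text{for }x\in W_j. \tag{5}$$

Within a block, write $a_i=a_i(j_i)$ and $y_i=y_i(j_i)$. Call the block *$\nu$-quiet* if, for every $i$,

$$\Big|\sum_s\xi_i^s\Big|\le\nu\qquad\text{and}\qquad\Big|\sum_s\xi_i^s(Z_i^s-y_i)\Big|\le2h\nu.$$

The first lemma shows that errors do not compound inside a box, and that an empty band makes the first signal reliable. It is proved in Appendix B.1.

**Lemma 4.1** (Behavior of a Quiet Block). *Consider a $\nu$-quiet block of length $m$, where $\nu\ge\sqrt m$.*

*(i) For all $i$, $\sum_sS_i(Z^s)\le2nm\max_{k\le i}a_k+8nh\nu$.*

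*(ii) Suppose that $\nu\le m\theta/24$ and that no $a_i$ lies in $(2\theta/Q,2\theta]$. If some coordinate signals at threshold $\theta$, then the smallest such $i$ has $j_i^*$ strictly on the signaled side of $j_i$. If none signals, then $\max_ia_i\le2\theta/Q$.*

Call a pair $(i,j)$ *ambiguous* if $a_i(j)\in(2\theta_r/Q,2\theta_r]$ for some $r\ge1$. Call it *exposed* if $\pi_{ij}$ is the smallest priority of coordinate $i$ among the indices from $j$ to $j_i^*$ inclusive. The next lemma, proved in Appendix B.2, treats all scales at once. Its bound does not depend on $\tau$.

**Lemma 4.2** (Empty Bands at Every Scale). *With probability at least $Q^{-2n/L}$, no exposed pair is ambiguous.*

These two lemmas give the following guarantee, as shown in Appendix B.3.

**Lemma 4.3** (Success of One Search). *For every $\tau$, with probability at least $2p$, Shifted Window Search satisfies $\sum_{s\le\tau}(f(Z^s)-f(z^*))\le C\sqrt\tau$.*

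We now analyze the master. Let $y^*=f(z^*)+c_0$, so that $|y^*|\le V$ and $R_T=\mathbb E\sum_{t\le T}(Y^t-y^*)$. The law of the feedback depends only on the point played. We may therefore generate the infinite streams of all copies $j\ge1$ independently in advance.

Call copy $j$ *sound* if

$$\sum_{s\le t}(Y_{j,s}-y^*)\le A\big(\sqrt{\tau_j}+t/\sqrt{\tau_j}\big)\quad\text{for all }t.$$

On the event of Lemma 4.3, the first $t$ points of copy $j$ have total regret at most

$$\lceil t/\tau_j\rceil C\sqrt{\tau_j}\le C\big(\sqrt{\tau_j}+t/\sqrt{\tau_j}\big).$$

Apply (F2) with $\lambda=V^{-1}\sqrt{\ln(1/p)/\tau_j}$. With probability at least $1-p$, the accumulated noise in the costs is at most $V\sqrt{\ln(1/p)}(\sqrt{\tau_j}+t/\sqrt{\tau_j})$ for all $t$. Hence the copies are sound independently, each with probability at least $p$.

Let $J$ be the first sound copy. Then $\Pr(J>j)\le e^{-pj}$, so $J-1$ is stochastically dominated by an exponential variable of rate $p$. In particular, $\mathbb Ee^{pJ/2}\le2e^{p/2}\le3$.

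Suppose $J\le N$. The index of copy $J$ never exceeds $y^*+A/\sqrt{\tau_J}$, so neither does the index of the selected copy. Let copy $j$ be used $t_j\ge1$ times in all. Applying this bound just before its last use, and bounding the last observation separately, gives

$$\sum_{s\le t_j}(Y_{j,s}-y^*)\le A\sqrt{\tau_j}+t_jA/\sqrt{\tau_J}+2V.$$

We sum this inequality over $j$, using

$$N\le2\sqrt{T/p},\qquad\sum_{j\le N}\sqrt{\tau_j}\le N+\frac{\sqrt{pT}}{e^{p/2}-1}\le4\sqrt{T/p},\qquad\frac T{\sqrt{\tau_J}}\le e^{pJ/2}\sqrt{T/p}.$$

The event $J>N$ contributes at most $2VTe^{-pN}\le2VT/(pN)\le2V\sqrt{T/p}$ to the expectation. Altogether,

$$R_T\le(7A+6V)\sqrt{T/p}.$$

Finally, $\sqrt{\ln(1/p)}\le p^{-1/2}=2Q^{\sqrt n}$ and $L\le\sqrt n+1$. Thus $R_T\le2(M+V)Q^{2\sqrt n+5}\sqrt T$, which is the claim in normalized units. ∎

## 5 Lower Bounds

The bounds in this section apply to all algorithms, including randomized ones that know $n,M,K,B$ and $T$. The testing arguments are the usual two-point method and the hidden-arm method of Auer et al. (2002). The work lies in constructing sequentially convex functions that amplify an undetectable difference.

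### 5.1 Gradient Feedback

**Theorem 5.1** (The Base Is Optimal). *Let $n\ge2$, $M\ge1$, $K,B>0$ and $T\ge\rho^{2(n-2)}$. For every algorithm that uses only gradient feedback, there is a sequentially convex instance on $[0,K]^n$ with*

$$R_T\ge\tfrac1{16}MBK\big(1+M\min\{K/2,1\}\big)^{n-2}\sqrt T.$$

**Proof.** Let $s_1=s=1/(4\sqrt T)$, and let $s_i=\mu\sum_{k<i}s_k$ for $2\le i<n$. Then $\sum_{k<n}s_k=s\rho^{n-2}\le1$. With $U_i(z)=\sum_{k<i}s_kz_k$, define

$$f_i=s_iz_i+\mu(1-2z_i)U_i(z)\quad(i<n),\qquad f_n=MU_n(z).$$

Each $f_i$ is affine in $z_i$ and nonnegative at $z_i=0$ and $z_i=1$. Hence $f\ge MU_n$, and $z^*=0$ is a minimizer with $f(0)=0$. Also $\delta_k(x)=s_kx$ for $k<n$, and $\phi_n=0$.

Resetting $z_k$ to zero changes a later $f_i$ by at most $M\delta_k(z_k)$. It changes a later $f_i'$ by at most $2\mu\delta_k(z_k)\le\kappa\delta_k(z_k)$. So $f$ is sequentially convex, as is its reflection $\tilde f(z)=f(\mathbf 1-z)$.

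For $2\le i<n$, both functions have the same stage derivative, namely $\mu\sum_{k<i}s_k(1-2z_k)\in[-1,1]$. For $i=n$, both have stage derivative zero. Reveal these derivatives exactly. Let $G_1\in\{-1,1\}$ have mean $s$ under $f$ and $-s$ under $\tilde f$. By (F3), the divergence between the histories is at most $\frac{16}3s^2T=\frac13$.

The statistic $\Lambda=\sum_tU_n(Z^t)/(Ts\rho^{n-2})$ lies in $[0,1]$, so its two expectations differ by at most $\frac12$. The two regrets therefore sum to at least

$$MTs\rho^{n-2}\big(\mathbb E_f\Lambda+1-\mathbb E_{\tilde f}\Lambda\big)\ge\tfrac18M\rho^{n-2}\sqrt T.$$

One of them is at least half of this amount. ∎

### 5.2 Gradient Feedback with Cost Observations

A cost observation would quickly separate the two instances above. To prevent this, we hide the optimum among many codewords and amplify it through about $\sqrt n$ layers.

**Theorem 5.2** (An Exponent of Order $\sqrt n$ Is Necessary). *Let $m=\lfloor\sqrt{n-1}\rfloor$, suppose $\mu m\ge88$, and set $D=m^{-1}(\mu m/11)^{m/3}$. Let $T\ge n^2D^2$. For every algorithm that observes gradients and costs, there is a sequentially convex instance on $[0,K]^n$, with $V=BK$, on which*

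$$R_T\ge\tfrac1{16}BKD\sqrt T.$$

Suppose that $V=BK$ and $1\le K\le(Mn)^{O(1)}$, which includes the case of $K$ proportional to $n$. For large $n$ and all sufficiently large $T$, Theorems 4.1 and 5.2 show that the minimax regret is $BK\,(Mn)^{\Theta(\sqrt n)}\sqrt T$.

**Proof.** Put $\alpha=(\mu m/11)^{1/3}\ge2$ and $d=\alpha/\mu$, so that $D=\alpha^m/m\ge2$. Let $\mathcal C\subset[0,1]^m$ be a maximal set whose pairwise $\ell_1$ distances are at least $2d$. The $\ell_1$ balls of radius $2d$ around its points cover the cube, so

$$|\mathcal C|\ge\frac{m!}{(4d)^m}\ge\Big(\frac{\mu m}{4e\alpha}\Big)^m\ge\alpha^{2m}\ge D^2.$$

For $v\in\mathcal C$, let $\psi_v(x)=(1-\|x-v\|_1/d)^+$. At most one of these functions is positive at any point. Moreover,

$$\sum_{v\in\mathcal C}|\psi_v(x)-\psi_v(x')|\le\|x-x'\|_1/d. \tag{6}$$

This is immediate if at most one $v$ contributes. If $\psi_v(x)>0$ and $\psi_{v'}(x')>0$ with $v\ne v'$, it follows from $\|x-v\|_1+\|x'-v'\|_1\ge2d-\|x-x'\|_1$.

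Arrange the first $m^2$ coordinates into consecutive layers $z^{(1)},\dots,z^{(m)}\in[0,1]^m$. Let $\epsilon=D/(8\sqrt T)$, and let $s_l=\epsilon\alpha^{l-m-1}$ for $1\le l\le m+1$. For $c\in\mathcal C$, let $f^c$ have the stage functions

$$f_{(1,k)}=s_1|z^{(1)}_k-c_k|,\qquad f_{(l,k)}=s_l\sum_{v\in\mathcal C}\psi_v(z^{(l-1)})\,|z_k^{(l)}-v_k|\quad(2\le l\le m),$$

$$f_n=\epsilon\big(1-\psi_c(z^{(m)})\big).$$

Any remaining stage functions are zero. We take $\operatorname{sgn}$ as the derivative of the absolute value.

All stage functions lie in $[0,\epsilon]$, and they vanish when every layer equals $c$. Such a point is therefore a minimizer $z^*$. We have $\phi_{(l,k)}(x)=\delta_{(l,k)}(x)=s_l|x-c_k|$, and every other $\phi_i$ is zero.

Among later stages, coordinate $(l,k)$ affects only the next layer, or $f_n$ if $l=m$. By (6), resetting it to $c_k$ changes each affected value and derivative by at most

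$$s_{l+1}|z_k^{(l)}-c_k|/d=\mu\,\delta_{(l,k)}(z_k^{(l)}).$$

Since $\mu\le\min\{M,\kappa\}$, the function $f^c$ is sequentially convex. Also $0\le f^c\le n\epsilon\le\frac18$.

Let the first-layer gradients and the cost be independent $\pm1$ variables with the required means. Reveal the other stage derivatives exactly. They are bounded by $\epsilon$ and do not depend on $c$.

Define a reference environment in the same way, but with $f_{(1,k)}=0$ and $f_n=\epsilon$, and write $\mathbb E_0$ for its expectation. The statistics $\Lambda_c=T^{-1}\sum_t\psi_c(Z^{t,(m)})$ sum to at most one. Hence some $c$ has $\mathbb E_0\Lambda_c\le D^{-2}\le\frac14$. By (F3) and $ms_1=\epsilon/D$, the divergence from the reference environment to the environment of $f^c$ is at most

$$\frac43\sum_t\mathbb E_0\Big[ms_1^2+\big(ms_1+\epsilon\psi_c(Z^{t,(m)})\big)^2\Big]\le\frac43T\big(3m^2s_1^2+2\epsilon^2\mathbb E_0\Lambda_c\big)\le\frac{20T\epsilon^2}{3D^2}<\frac18.$$

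Thus $\Lambda_c$ has expectation at most $\frac12$ under $f^c$. The term $f_n$ alone gives $R_T\ge T\epsilon/2=D\sqrt T/16$. ∎

## 6 Conclusion

With gradients alone, the worst-case regret for sequentially convex functions grows at the exact exponential rate $1+M\min\{K/2,1\}$ per stage. Observing costs reduces the exponent from order $n$ to order $\sqrt n$, but the growth remains superpolynomial.

Two quantitative gaps remain: the polynomial factor between Theorems 3.1 and 5.1, and the constant multiplying $\sqrt n$ in Theorems 4.1 and 5.2. We also do not know whether the optimal base can be attained without knowledge of $M$. Our lower bounds concern the general class, so they do not conflict with the polynomial guarantees known for particular inventory models.

# Appendices

## A Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 3.1

Let $j^*$ minimize $\phi(x_j)$. The hypothesis gives $\hat F_{j^*}\le\hat F_k+2b$ for all $k$, so $j^*\in\mathcal J$. For $k\in\mathcal J$, put $d=\hat F_k-\hat F_{j^*}\in[-2b,2b]$. By convexity,

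$$\phi(y_{j^*k})-\phi(x_{j^*})\le\frac{2b-d}{4b}\big(\phi(x_k)-\phi(x_{j^*})\big)\le\frac{(2b-d)(2b+d)}{4b}\le b.$$

Since $y_{jk}=y_{kj}$, definition (4) gives

$$\min_{k\in\mathcal J}y_{j^*k}\le\hat x\le\max_{k\in\mathcal J}y_{j^*k}.$$

Both endpoints belong to the interval $\{x:\phi(x)\le\phi(x_{j^*})+b\}$, and therefore so does $\hat x$. ∎

### A.2 Proof of Lemma 3.2

Let $E=(S_{i-1}-\sigma_{i-1})^+$. Both $F'$ and $\phi_i'$ lie in $[-1,1]$, so (2) gives

$$|F'-\phi_i'|\le\min\{\kappa S_{i-1},2\}\le\lambda+\kappa E.$$

Also,

$$\operatorname{sgn}(x-v_j)(x-z_i^*)\ge|x-v_j|-|z_i^*-v_j|\ge|x-z_i^*|-2|z_i^*-v_j|.$$

Combining these inequalities with $\delta_i(x)\le\phi_i'(x)(x-z_i^*)$ yields

$$\delta_i(x)\le\big(F'(x)+\lambda\operatorname{sgn}(x-v_j)\big)(x-z_i^*)+2\lambda|z_i^*-v_j|+\kappa E.$$

Average over the $j$th run of Step 1, and apply (F1) with $D=1$ and $\Gamma=3$. Since $3/\sqrt m\le\eta$,

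$$\delta_i(x_j)\le\frac1m\sum_s\delta_i(x^s)\le2\lambda|z_i^*-v_j|+\kappa E+2\eta X. \tag{7}$$

The bound on $w_i$ follows because $\lambda\le\kappa\sigma_{i-1}$ and $\bar S_{i-1}=\sigma_{i-1}+E$.

Now let $X=1$, and assume inductively that $S_{i-1}\le\sigma_{i-1}$, so that $E=0$. Some $v_j$ is within $1/(2q)$ of $z_i^*$. Hence (7) gives

$$\min_j\delta_i(x_j)\le\kappa\sigma_{i-1}/q+2\eta\le\mu\sigma_{i-1}/n+2\eta.$$

By (2), any two values of $F-\phi_i$ on $[0,1]$ differ by at most $\min\{2M,\kappa\}S_{i-1}\le2\mu\sigma_{i-1}$. The noise in $\hat F_k-\hat F_j$ is at most $2\eta$. Thus Lemma 3.1 applies with $b=\mu\sigma_{i-1}+\eta$, and

$$S_i\le\sigma_{i-1}+(\mu+\mu/n)\sigma_{i-1}+3\eta=\sigma_i.\qquad∎$$

## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Write $\Sigma_i=\sum_sS_i(Z^s)$. By (2) and quietness,

$$\Big|\sum_s\big(G_k^s-\phi_k'(Z_k^s)\big)(Z_k^s-y_k)\Big|\le2h(\nu+\kappa\Sigma_{k-1}). \tag{8}$$

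Convexity, (5), (F1) and (8) give

$$\sum_s\delta_k(Z_k^s)\le ma_k+\sum_s\phi_k'(Z_k^s)(Z_k^s-y_k)\le ma_k+4h\nu+2h\kappa\Sigma_{k-1}.$$

Summing over $k\le i$, we obtain

$$\Sigma_i\le nm\max_{k\le i}a_k+4nh\nu+2nh\kappa\Sigma_i.$$

Since $2nh\kappa\le\frac12$, part (i) follows.

For part (ii), let $i_0$ be the first coordinate with $a_{i_0}>2\theta/Q$, and set $i_0=n+1$ if there is none. For every coordinate $i\le i_0$, part (i) and $Q\ge32n(1+\kappa)$ give

$$\kappa\Sigma_{i-1}\le m\theta/8+\nu. \tag{9}$$

We first show that no such coordinate signals incorrectly. Suppose $j_i>1$ and $j_i^*\ge j_i$. Then $y_i\ge(j_i-1)h$, so $y_i-h/2\in W_{j_i}$. Now

$$\frac h2H_i=\sum_sG_i^s\big(Z_i^s-(y_i-h/2)\big)-\sum_sG_i^s(Z_i^s-y_i)\le2h\sqrt m+2h(\nu+\kappa\Sigma_{i-1}).$$

Here we used (F1) for the first sum, and (5) and (8) for the second. By (9), $H_i\le12\nu+m\theta/2\le m\theta$, so there is no left signal. The argument for right signals is symmetric.

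We next show that $i_0$ signals if $i_0\le n$. By the empty-band assumption, $a_{i_0}>2\theta$, so $z_{i_0}^*$ lies outside the current window. By symmetry, suppose it lies to the left. Then $j_{i_0}>1$, and $\phi_{i_0}'\ge a_{i_0}$ throughout the window. Therefore

$$H_{i_0}\ge ma_{i_0}-\nu-\kappa\Sigma_{i_0-1}>2m\theta-2\nu-m\theta/8>m\theta.$$

It follows that the smallest signaling coordinate is at most $i_0$ and signals correctly. If no coordinate signals, then $i_0=n+1$. ∎

### B.2 Proof of Lemma 4.2

Fix the shift $u$, which determines the ambiguous pairs. A home index has slope zero and is never ambiguous. For $j\ne j_i^*$, put $d_{ij}=|j-j_i^*|$.

We use Rényi's (1962) theorem on records. In an i.i.d. sequence with a continuous distribution, the events that the $(d+1)$st term is the smallest so far are independent and have probabilities $1/(d+1)$. Read the priorities of coordinate $i$ outward from $j_i^*$. On either side, the probability that no ambiguous pair is exposed is then the product of $d_{ij}/(d_{ij}+1)$ over the ambiguous pairs on that side.

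The events for the two sides are independent given $\pi_{ij_i^*}$, and both conditional probabilities are nonincreasing in $\pi_{ij_i^*}$. The two events are therefore nonnegatively correlated. Different coordinates are independent. Hence the probability $P_u$ that no exposed pair is ambiguous satisfies

$$P_u\ge\prod_{(i,j)\text{ ambiguous for }u}\frac{d_{ij}}{d_{ij}+1}.$$

The bands for shift $u$ are the intervals $(2Q^{k-1}/\sqrt\tau,\,2Q^k/\sqrt\tau]$ with $k\ge1$ and $k\equiv u\pmod L$. Each pair is thus ambiguous for at most one shift, and

$$\prod_{u=1}^LP_u\ge\prod_{i=1}^n\prod_{j\ne j_i^*}\frac{d_{ij}}{d_{ij}+1}=\prod_{i=1}^n\frac1{j_i^*(Q-j_i^*+1)}\ge Q^{-2n}.$$

The arithmetic–geometric mean inequality gives $L^{-1}\sum_uP_u\ge Q^{-2n/L}$. ∎

### B.3 Proof of Lemma 4.3

Regret increments are nonnegative, so it suffices to bound the regret of the complete run, even if it lasts more than $\tau$ seasons. Each change of box removes an index from some $I_i$. The search therefore visits at most $nQ$ boxes, and on each it runs at most one block of each rank.

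Let $\nu_r=\sqrt{(r+1)Qm_r}$. Then $\nu_r\ge\sqrt{m_r}$ for all $r$, and $\nu_r\le m_r\theta_r/24$ for $r\ge1$. By (F2), a block of rank $r$ fails to be $\nu_r$-quiet with conditional probability at most $4ne^{-(r+1)Q/2}$. Given the shift and the priorities, the probability that any block fails is at most

$$4n^2Q\sum_{r\ge0}e^{-(r+1)Q/2}\le\tfrac12,$$

since $Q\ge32n$. By Lemma 4.2, with probability at least $\frac12Q^{-2n/L}\ge2p$, every block is quiet and no exposed pair is ambiguous. We work on this event.

Each $I_i$ is a set of consecutive integers. As long as $j_i^*\in I_i$ for all $i$, every selected pair $(i,j_i)$ is exposed, and hence is not ambiguous. Lemma 4.1(ii) then shows that the next change of box retains every home index. By induction, the home indices are never removed, and Lemma 4.1(ii) applies to every block of positive rank.

During a block of rank $r$, we have $\max_ia_i\le\theta_{r+1}$. For $r=\bar r$, this holds because $\theta_{\bar r+1}>1$. For $r<\bar r$, it holds because the preceding block on the same box produced no signal.

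For $1\le r\le\bar r$, we have $m_r\le577(r+1)Q/\theta_r^2$ and $\theta_r\ge Q^r/\sqrt\tau$. By Lemma 4.1(i), a block of rank $r$ satisfies

$$\sum_sS_n(Z^s)\le2nm_r\theta_{r+1}+\nu_r\le3nm_rQ^L\theta_r\le1731\,n(r+1)Q^{L+1-r}\sqrt\tau.$$

Now $\sum_{r\ge1}(r+1)Q^{1-r}\le2.1$ and $n^2\le Q^2/1024$. Over at most $nQ$ boxes, the blocks of positive rank therefore contribute at most $3.6\,Q^{L+3}\sqrt\tau$. The single block of rank zero contributes at most $2n\tau\theta_1+\nu_0\le Q^{L+1}\sqrt\tau$.

Thus the sum of $S_n(Z^s)$ over the whole run is at most $4Q^{L+3}\sqrt\tau$. By (3), the regret is at most $4nMQ^{L+3}\sqrt\tau\le C\sqrt\tau$. ∎
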